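# On the Local Convergence of Trust Region Algorithms with Inexact Gradients: Sharp Bounds for Four Kinds of Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carter proved that trust region algorithms converge globally when the relative error in each gradient is at most a constant $\zeta$, and asked what is needed for fast local convergence. We determine the worst-case number of iterations per digit at a nondegenerate minimizer with condition number $\kappa$. We assume exact function values, asymptotically exact Hessians, adversarial errors in the Euclidean norm, and the usual radius updates. Suppose that $\zeta$ is below a constant fixed by the algorithm's parameters, that $\zeta^2\kappa$ is large, and that Krylov solvers run with zero inner tolerance. Then the number has exact order $\zeta^2\kappa$ for dogleg and truncated conjugate gradient steps. It has exact order $\ln(\zeta^2\kappa)/\ln(1/\zeta)$ for optimal and truncated conjugate residual steps. For conjugate gradients, a lower bound linear in $\kappa$ survives all inner tolerances bounded away from one. For $\zeta>1/2$ and zero tolerance, such a bound holds for all four kinds of step.

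**Key words.** Trust region methods, inexact gradients, local convergence, conjugate gradients, conjugate residuals, lower bounds.

## 1. Introduction

**1.1. Local convergence under a relative error bound.** A trust region algorithm for minimizing $f:\mathbb R^n\to\mathbb R$ obtains its trial steps by approximately solving

$$\text{minimize } g_k^Ts+\tfrac12 s^TB_ks:\quad \|s\|\le\Delta. \tag{1.1}$$

Carter [4] showed that global convergence is retained if

$$\|g_k-\nabla f(x_k)\|\le\zeta\|g_k\| \tag{1.2}$$

with $\zeta<1-\eta_2$, where $\eta_2$ is a parameter of the radius update. For his typical parameters this permits $\zeta$ close to $0.9$. His theory covers optimal locally constrained (OLC) steps and generalized dogleg steps, including truncated conjugate gradients (CG), and reaches the same conclusions for both classes. He closes by asking whether fast local convergence can be had without driving the relative error to zero.

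We show that the answer depends on how the step is computed. With a small fixed $\zeta$, OLC steps gain a digit in $O(\log\kappa)$ iterations. Dogleg and CG steps can need order $\zeta^2\kappa$ iterations per digit, even on a quadratic in three variables whose Hessian is known exactly. Replacing CG by the conjugate residual method (CR) restores the logarithmic bound. No choice among the four gives better than order $\kappa$ when $\zeta>1/2$.

The closest earlier results are the following.

- The inexact Newton theory of Dembo, Eisenstat and Steihaug [7] gives a local rate independent of $\kappa$ under (1.2) with $\zeta<1/2$, provided full Newton steps are taken. Such steps may increase $f$ once $\zeta^2\kappa$ is large, and a trust region algorithm then rejects them.
- De Klerk, Glineur and Taylor [6] obtain worst-case rates for inexact gradient and Newton directions. In the Newton case they measure the error in the norm of the Hessian, which removes $\kappa$ from the problem.
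- Baraldi and Kouri [2] prove superlinear rates for an inexact trust region method under tighter accuracy requirements. Other bounds under inexact oracles are surveyed in [3].
- Yuan [14] proved that the truncated CG step attains half of the optimal decrease of a strictly convex model. Our lower bound shows that this does not protect the outer iteration from gradient errors.
- Dahito and Orban [5] developed CR for trust regions. Lim and Roosta [9] obtained a local rate independent of $\kappa$ for a line search method based on CR. Both use exact gradients.

We know of no earlier result that separates these steps under (1.2), or that bounds the local cost of a trust region algorithm logarithmically in $\kappa$ for fixed $\zeta$.

**1.2. The algorithm and the main result.** We use the nested loop structure of [4], in which $g_k$ is held fixed until a step is accepted. Let

$$pred_k(s)=-g_k^Ts-\tfrac12s^TB_ks,\qquad ared_k(s)=f(x_k)-f(x_k+s).$$

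**Algorithm (1).** Let $0<\eta_1\le\eta_2<1$ and $0<\gamma_0\le\gamma_1<1<\gamma_2\le\gamma_3$. Given $x_0$ and $\Delta>0$, do the following for $k=0,1,\dots$

(a) Obtain $g_k$ and $B_k$.

(b) Compute a trial step $s$ for (1.1), and set $\rho=ared_k(s)/pred_k(s)$. If $\rho<\eta_1$, replace $\Delta$ by a number in $[\gamma_0\|s\|,\gamma_1\Delta]$ and repeat (b).

(c) Set $s_k=s$, $\Delta_k=\Delta$, $\rho_k=\rho$ and $x_{k+1}=x_k+s_k$.

(d) If $\rho_k<\eta_2$, choose the new $\Delta$ in $[\gamma_0\|s_k\|,\Delta_k]$. Otherwise choose it in $[\max\{\Delta_k,\gamma_2\|s_k\|\},\gamma_3\Delta_k]$.

Unlike [4], we limit how far the radius may be cut, and we require it to grow after a boundary step with $\rho_k\ge\eta_2$. A fixed scaling matrix can be absorbed by a change of variables.

For a run with $x_k\to x^*$, define

$$T=\limsup_{k\to\infty}\frac{k}{\ln(1/\|x_k-x^*\|)}. \tag{1.3}$$

Thus the R-linear convergence factor is $e^{-1/T}$, and a decimal digit costs $T\ln10$ gradient evaluations. For a given kind of step, let $T^*(\zeta,\kappa)$ be the supremum of $T$ over all runs satisfying the standard assumptions of Section 1.4.

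**THEOREM 1.1.** *Let CG and CR use zero inner tolerance. There are positive constants $\zeta_0$ and $C_0$, depending only on the parameters of Algorithm (1), for which the following hold.*

*(i) For OLC and CR steps, $0<\zeta\le\zeta_0$ and $\kappa\ge1$,*
$$T^*(\zeta,\kappa)\asymp\frac{\ln(2+\zeta^2\kappa)}{\ln(1/\zeta)}.$$

*(ii) For dogleg and CG steps, $0<\zeta\le\zeta_0$ and $\zeta^2\kappa\ge C_0$,*
$$T^*(\zeta,\kappa)\asymp\zeta^2\kappa.$$

*(iii) For all four steps, fixed $\zeta\in(\frac12,1-\eta_2)$ and large $\kappa$, we have $T^*(\zeta,\kappa)\asymp\kappa$.*

*The implied constants depend only on the parameters, and in (iii) also on $\zeta$.*

**1.3. Synopsis.** Section 2 describes the four steps and isolates an inequality satisfied by OLC and CR steps. Section 3 constructs the lower bounds, and treats CG with nonzero inner tolerances. Section 4 proves the matching upper bounds. Section 5 collects the results. A computation with conjugate gradients is deferred to the appendix.

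**1.4. Nomenclature and standard assumptions.** The norm $\|\cdot\|$ is Euclidean, and $\|x\|_H=(x^THx)^{1/2}$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameters of Algorithm (1). We write $X\asymp Y$ if $cY\le X\le CY$, and we put $\Gamma=\gamma_2/(\gamma_2-1)$.

An infinite run satisfies the *standard assumptions* if:

- $f$ is twice continuously differentiable near a stationary point $x^*$;
- $H=\nabla^2f(x^*)$ is positive definite with condition number at most $\kappa$;
- $x_k\to x^*$ and $B_k\to H$;
- every $g_k$ is nonzero and satisfies (1.2), where $0<\zeta<1$.

Only finitely many $B_k$ can fail to be positive definite, and the steps taken at those iterations play no role.

## 2. Properties of trial steps

**2.1. Introduction.** In this section we drop the index $k$ and assume $g\ne0$ and $0\prec\lambda I\preceq B\preceq\Lambda I$. Define the Newton step, its predicted reduction, and the residual by

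$$s^N=-B^{-1}g,\qquad P=pred(s^N),\qquad v=v(s)=g+Bs.$$

Then $\|s^N\|\le\sqrt{2P/\lambda}$ and

$$pred(s)=\tfrac12s^TBs-v^Ts=-\tfrac12(g+v)^Ts=P-\tfrac12v^TB^{-1}v. \tag{2.1}$$

**2.2. Four kinds of step.** By the *OLC step* we mean the exact solution of (1.1). It satisfies $v=-\mu s$ for some $\mu\ge0$ [11].

The other three steps follow a polygon from $0$ to $s^N$, stopping if the norm reaches $\Delta$. For Powell's *dogleg* [12], the only intermediate vertex is the Cauchy point $-(g^Tg/g^TBg)g$. For *CG* [13] and *CR* [5], the vertex $s^{(j)}$ minimizes the model and $\|v(s)\|$, respectively, over

$$\mathcal K_j=\operatorname{span}\{g,Bg,\dots,B^{j-1}g\}.$$

We write $v^{(j)}=v(s^{(j)})$. CG and CR also stop at the first vertex with $\|v^{(j)}\|\le\xi_k\|g\|$. The *inner tolerance* $\xi_k$ is fixed during iteration $k$ and lies in $[0,\xi]$, where $\xi<1$. For OLC and dogleg steps we set $\xi=0$.

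We use three known facts.

(F1) For CG and CR, $s^{(j+1)}-s^{(j)}$ is a nonnegative combination of $-v^{(0)},\dots,-v^{(j)}$. This follows from their recurrences, whose coefficients are positive.

(F2) The norm increases strictly along all three polygons, and $pred$ increases along the dogleg and CG polygons [8], [11], [13].

(F3) Every point $s$ of the CG polygon satisfies $pred(s)\ge\frac12\max\{pred(s'):\|s'\|\le\|s\|\}$ [14].

Hence every trial step has $\|s\|\le\|s^N\|$, and has either $\|s\|=\Delta$ or $\|v\|\le\xi\|g\|$. If $\xi=0$, the step is $s^N$ when that is feasible and lies on the boundary otherwise.

**2.3. Decrease and residual conditions.**

**LEMMA 2.1.** *For all four steps, $pred(s)$ is nondecreasing in $\Delta$, and*

$$pred(s)\ge t\|g\|-\tfrac12\Lambda t^2\ge\tfrac12t\|g\|,\qquad t=\min\{\|s\|,\|g\|/\Lambda\}, \tag{2.2}$$

$$pred(s)\ge\tfrac13\|s\|\sqrt{\lambda P}. \tag{2.3}$$

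*If $\|s\|<\Delta$, then $\|s\|\ge\|g\|/\Lambda$. OLC and CR steps also satisfy*

$$\|v(s)\|\,\|s\|\le\sigma\,pred(s), \tag{2.4}$$

*with $\sigma=1$ and $\sigma=2$ respectively.*

*Proof.* For OLC steps, (2.4) follows from (2.1) and $v=-\mu s$.

For CR we have $v^{(j)}\perp B\mathcal K_j$, so $v^{(i)T}v^{(j)}=\|v^{(j)}\|^2$ for $i\le j$. Let $s$ lie between $s^{(j)}$ and $s^{(j+1)}$. Its residual $v$ is a convex combination of $v^{(j)}$ and $v^{(j+1)}$. Therefore $v^Tv^{(i)}\ge0$ and $\|v\|\le\|v^{(i)}\|$ for $i\le j$. By (F1), $pred$ is nondecreasing along this leg, and $s=-\sum_{i\le j}\alpha_iv^{(i)}$ with $\alpha_i\ge0$. Thus $v^Ts\le0$ and

$$-g^Ts=\sum_{i\le j}\alpha_i\|v^{(i)}\|^2\ge\|v\|\sum_{i\le j}\alpha_i\|v^{(i)}\|\ge\|v\|\,\|s\|.$$

Now (2.1) gives (2.4).

Monotonicity in $\Delta$ follows for all four steps. The first leg of each polygon contains the segment from $0$ to $-g/\Lambda$, and the OLC step is optimal. This gives (2.2). An interior step is $s^N$ or a nonzero vertex, so its norm is at least $\|g\|/\Lambda$.

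It remains to prove (2.3). By concavity, the multiple of $s^N$ with norm $\|s\|$ has predicted reduction at least $P\|s\|/\|s^N\|\ge\|s\|\sqrt{\lambda P/2}$. With (F3), this settles OLC and CG. The points satisfying (2.3) form a convex set, and the three dogleg vertices lie on the CG polygon. This settles the dogleg.

For CR, if $pred(s)\ge P/2$, use $\|s\|\sqrt{\lambda P}\le\sqrt2P$. Otherwise (2.1) gives $\|v\|^2\ge\lambda P$, and (2.4) applies. □

## 3. Examples of slow convergence

**3.1. Introduction.** All our examples have $f(x)=\frac12x^THx$ and $B_k=H$, with condition number at most $\kappa$. We write $r=Hx$ for the true gradient, so that

$$pred(s)-ared(s)=(r-g)^Ts. \tag{3.1}$$

We say that *errors can force* $T\ge T_0$ if there is such a quadratic with the following property. For every initial radius there are a starting point and a rule for choosing $g_k$ from the history of the run, subject to (1.2), that give an infinite run with $x_k\to0$ and $T\ge T_0$. This must hold however the radii and inner tolerances are selected within their allowed ranges.

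Multiplying $x$, $g$ and $\Delta$ by the same positive number multiplies $s$ by that number and leaves $\rho$ unchanged. The steps also respect orthogonal symmetries of $H$. We use both facts to normalize.

The examples share one mechanism. If $r$ is dominated by directions of high curvature, then (1.2) lets us falsify its component of low curvature, and this causes long steps to be rejected. Once the dominant part of $r$ is removed, the radius recovers in logarithmically many iterations. Dogleg and CG steps can be made to regenerate the dominant part indefinitely.

**3.2. A logarithmic bound for all four steps.**

**THEOREM 3.1.** *Let $\xi=0$, $0<\zeta\le\frac12$ and $\kappa\ge1$. For each of the four steps, errors can force $T\ge c\ln(2+\zeta^2\kappa)/\ln(1/\zeta)$ with $n\le2$.*

*Proof.* Put $\delta=(1-\eta_2)\zeta/4$. The choice $g=(1-\delta)r$ satisfies (1.2). If its Newton step is feasible, that step has $\rho>1$ and takes $x$ to $\delta x$. Repeating it from a small $x_0$ gives $T=1/\ln(1/\delta)$. This suffices when $\zeta^2\kappa$ is bounded, so assume that $\delta^2\kappa$ exceeds a large constant.

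Let $H=\operatorname{diag}(1/\kappa,1)$ and $\bar x=(\delta\kappa,1)$. We describe a cycle that starts at $\bar x$ with any radius and ends at a positive multiple of $\bar x$.

(a) Here $r=(\delta,1)$. Report $g=(-\delta,1)$. By (2.2) and (3.1), steps with $\|s\|\le1$ have $\rho\ge1-4\delta\ge\eta_2$, so some step $s=(s',s'')$ is accepted. Both reductions are then positive, which gives

$$\delta|s'|<-s''-\tfrac12(s'')^2\le\tfrac12.$$

Hence $\|s\|\le1/(2\delta)+2\le1/\delta<\|s^N\|$, and the step is on the boundary. The next radius is at most $\gamma_3/\delta$. The new point $y$ has $\|y\|\ge\delta\kappa/2$.

(b) Report exact gradients as long as $\Delta<(1-\delta)\|x\|$. These iterations take boundary steps with $\rho=1$, so the radius grows by a factor in $[\gamma_2,\gamma_3]$ each time. Their number $J$ is finite and positive. Let the last of them go from $y'$ to $y''$ with radius $\Delta'$. Then

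$$\|y\|\le\|y'\|+\frac{\Delta'}{\gamma_2-1}\le\Gamma\|y'\|,\qquad \|y''\|\ge\delta\|y'\|\ge\frac{\delta^2\kappa}{2\Gamma}.$$

Since the phase ends at $y''$, we also have $\|y''\|\le2\gamma_3\Delta'$. Therefore

$$\delta\kappa/2\le\|y\|\le(2\gamma_3+\Gamma)\Delta'\le(2\gamma_3+\Gamma)\gamma_3^J/\delta,$$

and $J\ge c\ln(2+\zeta^2\kappa)$.

(c) Report $g=(1-\delta)r$. This leads to $z=\delta y''$ with radius at least $2\|z\|$. Now put $p=\delta\|z\|/(2\kappa)$ and report $g=H(z-p\bar x)$. The error has norm at most $\delta\|z\|/\kappa\le\delta\|Hz\|$, so (1.2) holds. The same bound gives $\|p\bar x\|\le\delta\|z\|$ and $\|p\bar x\|_H\le\delta\|z\|_H$. Thus the Newton step is feasible, has $\rho\ge(1-\delta)/(1+\delta)\ge\eta_2$, and ends at $p\bar x$.

We have $p\ge\delta^4/(4\Gamma)$, and $p\le\delta$ because $f(z)\le f(\bar x)$. Repeating the cycle gives $x_k\to0$ and the stated bound. □

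**3.3. Dogleg steps.** We add one coordinate to the classical zigzag of steepest descent [1]. The reported gradient in this coordinate is mostly error, yet it dominates the Newton step.

**THEOREM 3.2.** *Let $0<\zeta<1$ and $\zeta^2\kappa\ge C$. For dogleg steps, errors can force $T\ge c\zeta^2\kappa$ with $n=3$.*

*Proof.* Set

$$\epsilon=\frac1\kappa,\qquad \delta=\frac{\gamma_0(1-\eta_2)\zeta}{8},\qquad \mu=\frac{12\epsilon}{\eta_1\delta^2},\qquad \theta=\frac{\gamma_0\eta_1(1-\eta_2)}{192}.$$

Take $C$ large enough that $\mu\le\theta/8$. Let $H=\operatorname{diag}(\epsilon,\mu,1)$, and define $h>0$ by

$$h^2=1+\delta^2\,\frac{1+\mu-2\epsilon}{1-\mu}\in[1,2].$$

We maintain the following state, up to scaling and changes of sign of coordinates:

$$r=(b,1,h),\qquad 0\le b\le\theta\delta,\qquad \Delta\ge8/\zeta. \tag{3.2}$$

Report $g=(\delta,1,h)$. The error is at most $\delta$, so (1.2) holds. By the choice of $h$, the Cauchy point is $-\alpha g$ with $\alpha=2/(1+\mu)$. Its norm is at most $4$ and its predicted reduction is at least $1$.

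While $\Delta\ge8/\zeta$, trial steps therefore lie on the second leg. By (3.1), such a step can have $\rho<\eta_2$ only if $\delta\|s\|>1-\eta_2$, that is, $\gamma_0\|s\|>8/\zeta$. So the radius never falls below $8/\zeta$, and the inner loop terminates.

Write the accepted step as $s=-(1-t)\alpha g-tH^{-1}g$ with $0\le t\le1$. The new gradient is

$$(b-\tau\delta,\;p,\;-ph),\qquad \tau=1-(1-t)(1-\alpha\epsilon)\ge t,\qquad p=(1-t)\frac{1-\mu}{1+\mu}.$$

Note that $1-p\le\tau+2\mu$. The last two coordinates contribute the same amount to both reductions, namely

$$W=\tfrac12(1-p^2)(1/\mu+h^2)\in[0,\;2\tau/\mu+4].$$

The first coordinate contributes at most $\theta\tau\delta^2/\epsilon$ to $ared$, and at least $\tau\delta^2/(2\epsilon)$ to $pred$. Since $\theta\le\eta_1/4$, acceptance implies

$$W\ge\frac{\eta_1\tau\delta^2}{4\epsilon}=\frac{3\tau}{\mu}.$$

Hence $\tau\le4\mu$ and $1-6\mu\le p\le1-\mu$.

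In particular $t<1$, so $s$ is on the boundary. Since $\|H^{-1}g\|\le2\delta/\epsilon$, we get $8/\zeta\le4+2t\delta/\epsilon$. This yields $\tau\ge t\ge2\epsilon/(\zeta\delta)=4\theta\mu$. Consequently $\theta(1-p)\le\tau\le\theta p$, and so $|b-\tau\delta|\le\theta\delta p$.

Dividing by $p$ restores (3.2). Thus $x_k\to0$ and $T\ge1/(12\mu)=c\zeta^2\kappa$. □

**3.4. Confining the radius.** The remaining examples use occasional rejections to keep the radius proportional to $\|x_k\|$. The next lemma does the bookkeeping.

Fix a quadratic and nonempty compact sets $S_0,\dots,S_m$ not containing $0$, and put $S_{m+1}=S_0$. Fix numbers $0<D_1\le D_2$ and $0<\tau'\le\tau\le\frac12$. Define

$$D_-=\gamma_0^{m+2}D_1,\qquad D_+=(2\gamma_3)^{m+1}D_2.$$

A *move* from $S_i$ to $S_j$ assigns to each $x\in S_i$ a vector $g$ satisfying (1.2). We require that every $\Delta\in[D_-,D_+]$ then give a boundary step $s$, with $x+s\in pS_j$ for some $p\in[1-\tau,1-\tau']$.

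**LEMMA 3.3.** *Errors can force $T\ge1/(2\tau)$ if the following hold.*

*(a) There is a move from $S_0$ to $S_0$ with $\rho\ge\eta_2$ for all $\Delta\in[D_-,D_+]$.*

*(b) For $0\le i\le m$ there is a move from $S_i$ to $S_{i+1}$ with $\rho\ge\eta_1$ for all $\Delta\in[D_-,D_1]$.*

*(c) One of the moves in (b) has $\rho<\eta_1$ for all $\Delta\in[D_2,D_+]$.*

*Proof.* Rescale after each iteration so that the iterate lies in the appropriate $S_i$. Start in $S_0$ with scaled radius $D_1$. In $S_0$, use move (a) if the scaled radius is below $D_1$. Otherwise play the $m+1$ moves of (b) in order; call this a round.

We show by induction over the trials that the scaled radius stays in $[D_-,D_+]$. As long as it has done so, all steps have been boundary steps. An accepted step therefore multiplies it by a factor in $[\gamma_0,2\gamma_3]$, and move (a) does not decrease it. A rejection decreases it, but to no less than $\gamma_0D_1$. Each round begins at $D_1$ or more, so the scaled radius never falls below $D_-$.

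The scaled radius is at most $D_2$ at the start, at each use of move (a), and at the accepted trial of move (c). Every trial comes at most $m+1$ accepted steps after one of these moments. So the scaled radius never exceeds $D_+$.

All inner loops thus terminate, and each iteration multiplies the scale by a factor in $[1-\tau,1-\tau']$. Hence $x_k\to0$ and $T\ge-1/\ln(1-\tau)\ge1/(2\tau)$. □

**3.5. Conjugate gradient steps.** We use a weighted version of the tridiagonal matrices familiar from lower bounds for first order methods [10]. Here their purpose is to carry a large residual from one end of the chain to the other.

Let $n\ge3$, $w\ge1$, $u=(1,w,\dots,w,1)^T$ and $U=\|u\|$. Define the symmetric matrix $L$ by

$$x^TLx=\sum_{j=1}^{n-1}b_j\Big(\frac{x_j}{u_j}-\frac{x_{j+1}}{u_{j+1}}\Big)^2,\qquad b_j=\min\{u_j,u_{j+1}\}^2,$$

where subscripts denote coordinates. Then $Lu=0$ and $0\preceq L\preceq4I$, and $L$ commutes with reversal of the coordinates. The matrix $H=\epsilon I+L$, with $\epsilon=4/(\kappa-1)$, has condition number at most $\kappa$.

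With $e_j$ the coordinate vectors, put

$$z=u/U^2,\qquad y=e_1-z,\qquad y'=e_n-z,$$

$$E=y^TH^{-1}y,\qquad \nu=\epsilon U^2E,\qquad R=\sum_j\frac1{b_j}=2+\frac{n-3}{w^2}.$$

The vectors $y$ and $y'$ are orthogonal to $u$ and are exchanged by reversal.

**LEMMA 3.4.** *Suppose $\epsilon U^2R\le1$. Then $E\le R$ and $\|H^{-1}y\|\le3UE$. Let $h,h'>0$ and $a=\sqrt{hh'}$. For $B=H$ and $g=az+hy$, the CG polygon has $n$ legs, and there is $\omega\ge1-\nu(1+h'/h)$ such that*

$$v^{(n-1)}=\omega(az+h'y'),\qquad \|v^{(j)}\|\ge\frac{\omega}{w}\min\{h,h'\}\quad(1\le j\le n-1). \tag{3.3}$$

The proof is in the appendix. Since $\|z\|=1/U$, changing $a$ costs only a small relative error when $U$ is large. By (3.3), it nevertheless controls the size $h'$ of the last nonzero residual.

**THEOREM 3.5.** *Fix $\bar\xi\in(0,1)$, and let constants depend also on $\bar\xi$. Let $0<\zeta<1$ and $0\le\xi\le\bar\xi$, and suppose that*

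$$K=\frac{\zeta^4\kappa}{\zeta^2+\xi^4}\ge C.$$

*For CG steps, errors can force $T\ge cK$ with $n\le C(1+\xi^2/\zeta^2)$. If $\xi=0$, then $n=3$ suffices.*

*Proof.* (a) *Constants.* Choose $m\ge2$ so large that $\theta_0=\eta_1^{-1/(m-1/2)}$ satisfies $\bar\xi\theta_0^2<1$. Put $\bar h=2\theta_0^m$. For $\theta\ge\theta_0$, define levels

$$\ell_0=1,\qquad \ell_i=\theta^{m+1-i}\quad(1\le i\le m+1),$$

and, for $0\le i\le m$, the functions

$$Q_i(d)=2d\big(1-\eta_1\sqrt{\ell_i\ell_{i+1}}\big)+(1-\eta_1)(\ell_i^2-\ell_{i+1}^2).$$

At $\theta=\theta_0$, the functions $Q_1,\dots,Q_m$ are positive for all $d\ge0$, and $Q_0$ has positive slope. Fix $d_0\ge9\bar h^2$ such that all are positive for $d\ge d_0$. Define $D_1$ by $D_-=d_0+6\bar h$.

By continuity, fix $\theta>\theta_0$ such that $\bar\xi\theta^2<1$, $\theta^m<\bar h$, and every $Q_i$ is positive on $[d_0,D_1]$. The slope of $Q_1$ is now negative. Fix $D_2\ge D_1$ such that $Q_1(d)<0$ for $d\ge D_2-6\bar h$. None of these choices involves $\zeta$, $\xi$ or $\kappa$.

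(b) *The matrix.* Set

$$U_0=\frac{\bar h}{\zeta}\max\Big\{2,\frac1{\theta-1}\Big\},\qquad w=\min\{\bar\xi/\xi,\,U_0\},\qquad n=2+\lceil U_0^2/w^2\rceil,$$

with $w=U_0$ if $\xi=0$. Then $U_0^2\le U^2\le3U_0^2$ and $R\le2+U_0^2/w^4\le C(1+\xi^4/\zeta^2)$. Hence $\epsilon U^2R\le C/K$. For large $K$, Lemma 3.4 applies and $\nu\le C/K$ is as small as we please. All $O(\cdot)$ terms below depend only on the constants in (a).

(c) *The moves.* Let $S_i$ consist of the points whose gradient is $z+hy$ or $z+hy'$, with $|h-\ell_i|\le\sqrt\nu$. We verify Lemma 3.3 with radii measured in units of $UE$. By symmetry, assume $r=z+hy$.

Let $h'$ be the level of the destination, and report

$$g=az+hy,\qquad a=\sqrt{hh'}.$$

For small $\nu$, the numbers $h,h',a$ lie in $[\frac12,\bar h]$, and $\|g\|\ge\frac12$. The error has norm $|a-1|/U\le\zeta/2$, so (1.2) holds.

The inner tolerance is not met before the last leg. Indeed, $h'\ge\ell_i/\theta$ for every move, so (3.3) gives

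$$w\|v^{(j)}\|\ge\ell_i/\theta-O(\sqrt\nu).$$

On the other hand,

$$w\xi\|g\|\le\bar\xi(h+\bar h/U)\le\bar\xi\theta\ell_i+O(\sqrt\nu),$$

and $\bar\xi\theta^2<1$.

The points of the last leg have residual $(1-t)(az+h'y')$, with $1-\omega\le t\le1$. They are

$$s=-\frac{ta}{\epsilon}z+H^{-1}\big((1-t)h'y'-hy\big).$$

Put $d=ta/\nu$. The two terms are orthogonal, and the first has norm $dUE$. Lemma 3.4 therefore gives

$$d\le\frac{\|s\|}{UE}\le d+6\bar h.$$

The leg begins at a value $d\le a(1+h'/h)\le3\bar h^2$ and ends at $d=a/\nu$. For small $\nu$, each radius $DUE$ with $D\in[D_-,D_+]$ thus gives a boundary step on this leg, with

$$d_0\le D-6\bar h\le d\le D. \tag{3.4}$$

In particular $t=O(\nu)$. The true gradient at the trial point is

$$r+Hs=(1-\nu d)z+(1-t)h'y'.$$

After division by $p=1-\nu d$, the coefficient of $y'$ is $h'+O(\nu)$, which is within $\sqrt\nu$ of $h'$. We have therefore defined moves, with $\tau=\nu D_+$ and $\tau'=\nu d_0$.

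(d) *The ratios.* From (2.1) and $z^TH^{-1}z=E/\nu$ we obtain

$$\frac2E\,pred(s)=2ad-\nu d^2+h^2-(1-t)^2h'^2,$$

$$\frac2E\,ared(s)=2d-\nu d^2+h^2-(1-t)^2h'^2.$$

The move from $S_0$ to itself thus has $\rho=1+O(\sqrt\nu)$. The move from $S_i$ to $S_{i+1}$ has

$$\frac2E\big(ared(s)-\eta_1\,pred(s)\big)=Q_i(d)+O(\sqrt\nu).$$

The signs arranged in (a) are strict on compact intervals. By (3.4), all three hypotheses of Lemma 3.3 hold for small $\nu$. Hence $T\ge1/(2\nu D_+)\ge cK$. □

**3.6. Errors larger than one half.** When $\zeta>\frac12$, the error alone can regenerate the dominant part of the gradient.

**THEOREM 3.6.** *Let $\frac12<\zeta<1$ and $\xi=0$, and let constants depend also on $\zeta$. For OLC and CR steps and $\kappa\ge C$, errors can force $T\ge c\kappa$ with $n=2$.*

*Proof.* Let $H=\operatorname{diag}(\epsilon,1)$ with $\epsilon=1/\kappa$. Choose $\theta>1$ with $\theta/(1+\theta)<\zeta$. Then choose $m$ with $(\theta^m-1)/(\theta^m+1)>\eta_1$. Put $b=6/\eta_1$.

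For a large $N\ge2b+2$, let $\ell_i=N\theta^i$ for $0\le i\le m$, let $\ell_{m+1}=N$, and let $\bar h=\ell_m+b+1$. Let $S_i$ consist of the points with $r=(1,\pm h)$ and $|h-\ell_i|\le b+1$. We fix $N$, $D_1$ and $D_2$ in this order, with $D_-\ge5\bar h^2$. Finally we take $\epsilon$ small, with $\epsilon D_+^2\le1$.

At $r=(1,h)$, with destination level $h'$, report $g=(a,h+h')$. Here $a=1$, except that $a=(1+1/D_1)/\eta_1\le2/\eta_1$ for the move out of $S_m$. The relative error is at most $(h'+2/\eta_1)/(h+h')$, which is below $\zeta$ for large $N$.

For $\Delta\in[D_-,D_+]$ the step is on the boundary, and $pred(s)\le a\Delta+2\bar h^2\le(a+1)\Delta$. By (2.4), the second coordinate $\beta$ of its residual satisfies $|\beta|\le b$. Write $s=(-d,\;\beta-h-h')$. Then

$$2\,pred(s)=2ad-\epsilon d^2+(h+h')^2-\beta^2,$$

$$2\,ared(s)=2d-\epsilon d^2+h^2-(h'-\beta)^2.$$

We have $|d|\ge\Delta-3\bar h\ge2\bar h^2$, so $pred(s)>0$ forces $\Delta-3\bar h\le d\le\Delta$. The new gradient is $(1-\epsilon d,\;\beta-h')$. For small $\epsilon$ we have thus defined moves, with $\tau=\epsilon D_+$ and $\tau'=\epsilon$.

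When $a=1$, both displayed quantities are within $5\bar h^2$ of $2d$. Hence $\rho\ge\eta_2$ if $D_1$ is large. For the move out of $S_m$,

$$2\big(ared(s)-\eta_1\,pred(s)\big)=X-2d/D_1-(1-\eta_1)\epsilon d^2,$$

where

$$X=h^2-(h'-\beta)^2-\eta_1\big((h+h')^2-\beta^2\big).$$

By the choice of $m$, we have $4\le X\le\bar h^2$ for large $N$. This move is therefore accepted for $\Delta\le D_1$. It is rejected for $\Delta\ge D_2$ if $D_2$ is large. Lemma 3.3 completes the proof. □

## 4. Matching upper bounds

**4.1. Introduction.** Throughout this section the standard assumptions hold, $\zeta<1-\eta_2$, and $\xi\le\zeta$. The last condition is needed only for large $k$, so it covers all inner tolerances that tend to zero.

Multiply $f$, $g_k$ and $B_k$ by a constant so that $I\preceq B_k\preceq2\kappa I$ for large $k$. Let $P_k$ and $v_k(s)$ be as in Section 2, and put

$$r_k=\nabla f(x_k),\qquad F_k=f(x_k)-f(x^*),\qquad A=\frac{1+\zeta^2\kappa}{1-\eta_2-\zeta}.$$

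Fix $\zeta'\in(\zeta,2\zeta]$ with $1-\eta_2-\zeta'\ge\frac12(1-\eta_2-\zeta)$.

**LEMMA 4.1.** *For large $k$, every trial step satisfies*

$$\|\nabla f(x_k+s)-v_k(s)\|\le\zeta'\|g_k\|,\qquad |ared_k(s)-pred_k(s)|\le\zeta'\|g_k\|\,\|s\|. \tag{4.1}$$

*In particular, for $i=1,2$,*

$$\rho<\eta_i\quad\Longrightarrow\quad pred_k(s)<\frac{\zeta'}{1-\eta_i}\|g_k\|\,\|s\|. \tag{4.2}$$

*Moreover,*

$$\sqrt{F_k}\le2\big(\sqrt{P_k}+\zeta\|g_k\|\big),\qquad P_k\le CAF_k. \tag{4.3}$$

*Proof.* We have $\|s\|\le\|g_k\|\le\|r_k\|/(1-\zeta)\to0$. Hence

$$\nabla f(x_k+ts)=r_k+tB_ks+o(\|g_k\|),$$

uniformly over trial steps and $t\in[0,1]$. Together with (1.2), this gives the first inequality in (4.1) along the whole segment. Integration gives the second.

Next, $F_k/(\frac12r_k^TB_k^{-1}r_k)\to1$, and $(\frac12r_k^TB_k^{-1}r_k)^{1/2}$ differs from $\sqrt{P_k}$ by at most $\zeta\|g_k\|$. Also $\|g_k\|\le\|r_k\|/\eta_2\le C\sqrt{\kappa F_k}$. These facts give (4.3). □

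**4.2. A bound for all four steps.**

**LEMMA 4.2.** *For large $k$, $\Delta_k\ge c\sqrt{F_k}/A$.*

*Proof.* Consider a trial step with $\rho<\eta_2$, and put $\chi=\zeta'/(1-\eta_2)<1$. Compare (4.2) with (2.2), taking $\Lambda=2\kappa$. If $\|s\|\ge\|g_k\|/\Lambda$, we get $\|s\|>\|g_k\|/(2\chi\Lambda)$. Otherwise we get $\|s\|>2(1-\chi)\|g_k\|/\Lambda$, and so $\chi>\frac12$. In both cases

$$\|s\|\ge\frac{1-\chi}{2\chi\Lambda}\|g_k\|\ge\frac{\zeta\|g_k\|}{16A}.$$

Comparing (4.2) with (2.3) gives $\sqrt{P_k}\le3\chi\|g_k\|$. Then (4.3) gives $\sqrt{F_k}\le C\zeta\|g_k\|$, and hence $\|s\|\ge c\sqrt{F_k}/A$.

The radius is reduced only after such a trial, and then to no less than $\gamma_0\|s\|$. Since $F_k$ decreases to zero, the lemma follows. □

**THEOREM 4.3.** *Under the standard assumptions, with $\xi\le\zeta<1-\eta_2$, each of the four steps gives*

$$T\le C\,\frac{1+\zeta^2\kappa}{1-\eta_2-\zeta}.$$

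*Proof.* It suffices to show that $pred_k(s_k)\ge cF_k/A$ for large $k$, since then $F_{k+1}\le(1-c\eta_1/A)F_k$.

If $s_k$ is interior, Lemma 2.1 gives $pred_k(s_k)\ge\|g_k\|^2/(4\kappa)$. Also, (2.1) gives $P_k\le pred_k(s_k)+\frac12\zeta^2\|g_k\|^2$. By (4.3),

$$F_k\le(8+48\zeta^2\kappa)\,pred_k(s_k).$$

If $s_k$ is on the boundary, then $\|s_k\|\ge c\sqrt{F_k}/A$. By (4.3), either $\sqrt{P_k}\ge\sqrt{F_k}/4$ or $\zeta\|g_k\|\ge\sqrt{F_k}/4$. Apply (2.3) in the first case and (2.2) in the second. □

**4.3. Steps that satisfy the residual condition.** We now follow $\|r_k\|$ in place of $F_k$. By (2.4), a poor ratio $\rho$ implies a small residual. So each iteration that fails to enlarge the radius shrinks the true gradient.

**THEOREM 4.4.** *There is $\zeta_0>0$, depending only on the parameters, such that OLC and CR steps give*

$$T\le C\,\frac{\ln(2+\zeta^2\kappa)}{\ln(1/\zeta)}$$

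*under the standard assumptions with $\xi\le\zeta\le\zeta_0$. For OLC steps with $\eta_1=0.001$, $\eta_2=0.1$, $\gamma_0=\frac14$ and $\gamma_2=4$, one may take $\zeta_0=0.1$.*

*Proof.* Put $\delta=\zeta'/(1-\zeta)$, so that $\zeta'\|g_k\|\le\delta\|r_k\|$. We consider only large $k$. Call an iteration *expanding* if its first trial step is on the boundary and has $\rho\ge\eta_2$.

(a) Suppose iteration $k$ is not expanding. Put

$$M=\max\Big\{\frac1{1-\eta_2},\ \frac1{\gamma_0(1-\eta_1)}\Big\}.$$

We claim that $\|v_k(s_k)\|\le\sigma M\delta\|r_k\|$. If $s_k$ is interior, this follows from $\xi\le\zeta$. If $\rho_k<\eta_2$, it follows from (2.4) and (4.2).

In the remaining case, $s_k$ is a boundary step that directly follows a rejected step $\hat s$. Then $\|s_k\|\ge\gamma_0\|\hat s\|$ and $pred_k(s_k)\le pred_k(\hat s)$. The claim follows from (2.4) for $s_k$ and (4.2) for $\hat s$.

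By (4.1) we conclude that

$$\|r_{k+1}\|\le(1+\sigma M)\delta\|r_k\|. \tag{4.4}$$

(b) Suppose iterations $i,\dots,j$ are all expanding. Their radii grow by factors of at least $\gamma_2$, so $\|x_{j+1}-x_i\|\le\Gamma\Delta_j$. Since $f$ is convex near $x^*$,

$$ared_j(s_j)\le f(x_i)-f(x_{j+1})\le\Gamma\Delta_j\|r_i\|.$$

By (2.4) and (4.1),

$$\|r_{j+1}\|\le\frac{\sigma\,pred_j(s_j)}{\Delta_j}+\delta\|r_j\|\le\sigma\Gamma\|r_i\|+(1+\sigma)\delta\|r_j\|.$$

If $(1+\sigma)\delta<1$, induction on $j$ gives

$$\|r_{j+1}\|\le\frac{\sigma\Gamma}{1-(1+\sigma)\delta}\,\|r_i\|. \tag{4.5}$$

This bound does not depend on $j-i$. Furthermore, Lemma 4.2 and (4.3) give

$$c\,\gamma_2^{\,j-i}\sqrt{F_i}/A\le\Delta_j\le\sqrt{2P_j}\le C\sqrt{AF_i}.$$

Hence $j-i\le C\ln(2A)$.

(c) Divide the run into blocks, each ending at the next iteration that is not expanding. Each block has length at most $C\ln(2A)$. By (4.4) and (4.5), it multiplies $\|r_k\|$ by at most

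$$q=\frac{\sigma\Gamma(1+\sigma M)\delta}{1-(1+\sigma)\delta}.$$

Growth inside a block is bounded by (4.5). Thus $T\le C\ln(2A)/\ln(1/q)$ whenever $0<q<1$.

Let $\zeta'\downarrow\zeta$, and write $q(\zeta)$ for the limit of $q$. Choose $\zeta_0<1-\eta_2$ with $0<q(\zeta_0)<1$. For $\zeta\le\zeta_0$ we have $q(\zeta)\le q(\zeta_0)\zeta/\zeta_0$, so $\ln(1/q(\zeta))\ge c\ln(1/\zeta)$. Also $\ln(2A)\le C\ln(2+\zeta^2\kappa)$. This proves the bound.

For the stated parameters, $\sigma=1$, $\Gamma=\frac43$ and $M<4.01$. Hence $q(0.1)<\frac43\cdot\frac{5.01}{7}<1$. □

## 5. Conclusion

**5.1. Summary of results.** Part (i) of Theorem 1.1 follows from Theorems 3.1 and 4.4. Part (ii) follows from Theorems 3.2, 3.5 and 4.3. Part (iii) follows from the same three theorems and Theorem 3.6.

A small fixed relative error is therefore compatible with a local cost that is logarithmic in the condition number, for OLC and CR steps. For dogleg and CG steps, no fixed positive $\zeta$ is small enough.

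For CG, the order $\zeta^2\kappa$ remains exact for inner tolerances up to $\zeta$. Any tolerances bounded away from one still leave a lower bound of order $\zeta^4\kappa$ for large $\kappa$, in a dimension independent of $\kappa$. Finally, the part of Carter's range above $\zeta=\frac12$ preserves global convergence, but allows all four steps, at zero tolerance, to take order $\kappa$ iterations per digit.

**5.2. Final remarks.** We have not located the value of $\zeta$ at which OLC and CR steps lose the logarithmic bound. It lies between $\zeta_0$ and $\frac12$. Nor have we proved that the dependence on $\zeta$ in Theorem 3.5 is sharp when $\xi>\zeta$.

The lower bounds use errors chosen with knowledge of the run, and their constants are not optimized. They make no claim about random errors. All our counts are of gradient evaluations and exclude the work of solving the subproblems.

Condition (2.4) involves only quantities that a Krylov solver already computes. It may therefore be a useful addition to the usual decrease conditions when steps are designed for inexact gradients.

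## 6. Appendix

**6.1. Proof of Lemma 3.4.** Subscripts on vectors denote coordinates, except in $e_j$.

(a) *The bounds on $E$ and $H^{-1}y$.* Let $x\perp u$ and $\phi_j=x_j/u_j$. Since $\sum u_j^2\phi_j=0$, zero lies between the smallest and the largest $\phi_j$. The Cauchy–Schwarz inequality then gives

$$\max_j\phi_j^2\le\Big(\sum_j|\phi_j-\phi_{j+1}|\Big)^2\le R\,x^TLx,\qquad \|x\|^2\le U^2R\,x^TLx. \tag{6.1}$$

For $x=H^{-1}y$ we have $x\perp u$ and $x^THx=E=\phi_1$. So (6.1) gives $E\le R$ and $\|H^{-1}y\|^2\le U^2RE$.

Now take $x\perp u$ with $\phi_j-\phi_{j+1}=1/b_j$ for all $j$. Then $x^TLx=(y-y')^Tx=R$. By (6.1), $x^THx\le R+\epsilon U^2R^2\le2R$. Both $y$ and $y'$ have $H^{-1}$-norm $\sqrt E$, so $R\le2\sqrt E\sqrt{2R}$. Thus $R\le8E$, and $\|H^{-1}y\|\le3UE$.

(b) *The Krylov spaces.* Let $Z_j=\operatorname{span}\{e_1,\dots,e_j\}\cap u^\perp$. Since $g=he_1+(a-h)z$, we have $L^ig=hL^ie_1$ for $i\ge1$. The matrix $L$ is tridiagonal with nonzero off-diagonal entries, and its range is $u^\perp$. Hence $Le_1,\dots,L^{j-1}e_1$ form a basis of $Z_j$. As $u^Tg=a\ne0$,

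$$\mathcal K_j=\operatorname{span}\{g\}\oplus Z_j\qquad(1\le j\le n).$$

CG therefore takes exactly $n$ steps.

Put $\omega_j=u^Tv^{(j)}/a$. We have $v^{(j)}=\pi_j(H)g$, where $\pi_j(0)=1$ and the roots of $\pi_j$ are Ritz values of $H$. These are at least $\epsilon$, so $\omega_j=\pi_j(\epsilon)\ge0$. By (F1),

$$a(\omega_{j+1}-\omega_j)=\epsilon u^T(s^{(j+1)}-s^{(j)})\le0.$$

So $\omega_j\ge\omega$ for $j\le n-1$, where we define $\omega=\omega_{n-1}$.

(c) *The residuals.* Fix $1\le j\le n-1$ and write $v=v^{(j)}$. Since $v\in\mathcal K_{j+1}$, the vector $x=v-\omega_jg$ lies in $Z_{j+1}$.

Since $v\perp Z_j$, the first $j$ coordinates of $v$ agree with those of $\alpha z$ for some scalar $\alpha$. The condition $v\perp g$ reads $h\alpha+(a-h)a\omega_j=0$, so $\alpha=\omega_j(a-h')$. The vector $x'=v-\alpha z$ vanishes in its first $j$ coordinates, and $u^Tx'=\omega_jh'$.

We thus know that

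$$x_i=\omega_j\big((h-h')z-he_1\big)_i\quad(i\le j),\qquad x'_i=\omega_j(h'-h)z_i\quad(i>j+1).$$

Let $\beta_j=\sum_{i\le j}u_i^2/U^2$ and $N_j=(1-\beta_j)h+\beta_jh'$. The equations $u^Tx=0$ and $u^Tx'=\omega_jh'$ give

$$u_{j+1}x_{j+1}=\omega_jN_j,\qquad u_{j+1}x'_{j+1}=\omega_jN_{j+1}.$$

We have $v\perp g$ and $z\perp x$, and the supports of $x$ and $x'$ meet only in coordinate $j+1$. Therefore

$$\|v\|^2=v^Tx=x'^Tx=\frac{\omega_j^2N_jN_{j+1}}{u_{j+1}^2}\ge\frac{\omega^2\min\{h,h'\}^2}{w^2}.$$

For $j=n-1$ we get $x'=\omega h'e_n$, that is, $v^{(n-1)}=\omega g'$ with $g'=az+h'y'$. This proves (3.3).

(d) *The bound on $\omega$.* The nonzero residual $\omega g'$ is orthogonal to $s^{(n-1)}=H^{-1}(\omega g'-g)$. Using $|y'^TH^{-1}y|\le E$ and $a^2=hh'$, we conclude that

$$\omega=\frac{g'^TH^{-1}g}{g'^TH^{-1}g'}\ge\frac{a^2-\nu hh'}{a^2+\nu h'^2}\ge1-\nu\Big(1+\frac{h'}{h}\Big).\qquad\square$$
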